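# THE COST OF DIRECTING A CONSTRAINT NETWORK: EXPONENTIAL LOWER BOUNDS FOR TABULATED CAUSAL THEORIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Every constraint network can be rewritten as a causal theory, an equivalent network on the same variables that is backtrack-free along some ordering. We ask how large the theory must be when the original constraints come from a fixed finite language and the new ones are tables or clauses. Languages with a near-unanimity polymorphism are known to have polynomial theories along all orderings. We show that every other language has networks whose theories are linear along one ordering and exponential along its reverse. If the language does not have bounded width, it has satisfiable networks of size $O(n)$ whose theories have size $2^{\Omega(n)}$ along *every* ordering. For two-valued languages this last bound holds whenever near-unanimity fails, which gives a complete dichotomy. With three values that criterion breaks down. No complexity assumptions are used.

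## 1. Introduction

Consider a solvable system of parity equations with three variables each. Gaussian elimination orders its variables so that each is either free or computed from its predecessors. The system has then become a causal theory in the sense of Dechter and Pearl [1991]: its solutions can be generated one variable at a time, with no dead-ends. The new equations may be long, however, and their tables enormous. One may hope that this is the fault of a poor ordering, since even a logic circuit looks complicated when its outputs are listed before its inputs.

This paper identifies languages for which that hope fails. The question is Task 2 of Dechter and Pearl, which asks for an ordering together with an equivalent network that is causal along it. Their procedure, build-causal-2, produces tables exponential in the induced width $W^*$ [Dechter and Pearl, 1987]. We bound the size of the answer itself, whatever method is used to find it.

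On the positive side, a near-unanimity polymorphism makes a bounded amount of local consistency sufficient along all orderings [Feder and Vardi, 1998; Jeavons et al., 1998]; see [Kong et al., 2018] for directional algorithms. Without such a polymorphism, some projections of solution sets need constraints of unbounded arity [Baker and Pixley, 1975]. That does not force a large theory. A long constraint may have a short table, and a good ordering may avoid the offending projection.

Other known lower bounds do not apply either. Those for resolution [Urquhart, 1987], and hence for directional resolution [Dechter and Rish, 1994], concern unsatisfiable inputs, whose causal theories are trivial. The closest classification of languages, by Berkholz et al. [2023], concerns compilation into decomposable circuits (DNNF). Yet monotone two-literal clauses can require exponential DNNF [Bova et al., 2014] while being causal along every ordering.

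We first treat a prescribed ordering (Section 3). A language either has polynomial theories in all directions or exhibits an exponential gap between a direction and its reverse. We then let the ordering be chosen freely (Section 4) and prove a bound of $2^{\Omega(n)}$ for every language that local consistency does not solve. The difficulty is that simulating one constraint by others introduces auxiliary variables, which the ordering may place anywhere. Section 5 completes the classification for two-valued languages. For larger domains we do not classify the languages that have bounded width but lack near-unanimity; we show that both polynomial and exponential behavior occur among languages of this kind.

## 2. Definitions and Preliminaries: Nogoods and Polymorphisms

**Definition 1 (Causal Theories):** A **language** $\Gamma$ is a finite set of relations on a finite domain $A$. A **specification** over $\Gamma$ applies these relations to tuples of variables, repetitions allowed. Let $\rho$ be its set of solutions and $\Pi_P(\rho)$ the projection on a set $P$ of variables. A **causal theory** of $\rho$ along an ordering $d$ is a set of arbitrary constraints on the same variables such that, for each prefix $P$ of $d$, the constraints lying inside $P$ define $\Pi_P(\rho)$.

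**Definition 2 (Cost):** A **nogood** of a relation $\pi$ is a partial assignment matched by no tuple of $\pi$. Let $N(\pi)$ be the least number of nogoods such that every tuple outside $\pi$ matches one of them. The **cost** of $\rho$ along $d$ is the maximum of $N(\Pi_P(\rho))$ over the prefixes $P$ of $d$.

We assume that each constraint of a theory lists either its allowed or its forbidden tuples; a clause is a single forbidden tuple. A list of allowed tuples converts to nogoods by forbidding the minimal strings that begin no listed tuple. Hence a theory of total length $L$ has cost at most $|A|L$, and lower bounds on cost are lower bounds on size. Fixing variables or shrinking the domain does not increase $N$. Asymptotic constants may depend on $\Gamma$.

**Definition 3 (Polymorphisms):** A **polymorphism** is an operation $f:A^m\to A$ that preserves each relation of $\Gamma$ when applied coordinatewise. It is **idempotent** if always $f(a,\ldots,a)=a$. It is a **near-unanimity** operation if $m\ge3$ and it returns $a$ whenever at least $m-1$ arguments equal $a$. The idempotent polymorphisms form an algebra $\mathbf A$ on $A$.

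The **indicator specification** of arity $m$ [Jeavons et al., 1997] has the elements of $A^m$ as variables and contains every constraint from $\Gamma$ that holds in all $m$ coordinates. Its solutions are exactly the $m$-ary polymorphisms. We call $c_a=(a,\ldots,a)$ its **diagonal** variables.

A language has **bounded width** if some fixed level of local consistency refutes all its unsatisfiable specifications. It is a **core** if all its unary polymorphisms are permutations. Every language retracts onto a core.

**Definition 4 (Linear Factor):** A **linear factor** of a finite idempotent algebra is a homomorphic image $M$ of a subalgebra such that $|M|\ge2$, every proper subalgebra of $M$ has at most one element, and one of the following holds:

i). $M=\mathbb F_2$ and every operation acts as a projection.

ii). $M$ is a vector space over a prime field, every operation acts linearly, and some term acts as $x-y+z$.

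We use the following published results. "Modular", "distributive" and "meet-semidistributive" refer to all congruence lattices in the variety generated by an algebra.

* **F1** [Hobby and McKenzie, 1988; Szendrei, 1992; Valeriote, 2009]. A finite idempotent algebra without a linear factor is meet-semidistributive.
* **F2** [Barto and Kozik, 2014; Barto, 2016]. Suppose the constraints of a network are nonempty subalgebras of powers of a finite idempotent meet-semidistributive algebra. If every three variables lie in a common constraint, and any two constraints have equal projections on any one or two common variables, then there is a solution. In particular, a language has bounded width if the algebra $\mathbf A$ of its core is meet-semidistributive.
* **F3** [Day, 1969]. In the free algebra on $p,q,r,s$, let $\alpha,\beta,\gamma$ be the congruences generated by $\{(p,s),(q,r)\}$, $\{(p,q),(r,s)\}$ and $\{(q,r)\}$. If $(p,s)\in\gamma\vee(\alpha\wedge\beta)$, the variety is modular.
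* **F4** [Barto, 2013]. If the algebra $\mathbf A$ of a finite language is distributive, the language has a near-unanimity polymorphism.

If two idempotent algebras have no linear factor, neither does their product. Indeed, suppose a subalgebra of the product maps onto $M$. Either some fiber of the first projection maps onto $M$, or the map is constant on every fiber and factors through that projection.

## 3. Directional Asymmetry

**Theorem 1:** If $\Gamma$ has a near-unanimity polymorphism, every specification over $\Gamma$ has a causal theory of polynomial size along every ordering. Otherwise, for every $n$ there are a specification of size $O(n)$ and an ordering $d$ such that a causal theory of size $O(n)$ exists along $d$, while the cost along the reverse of $d$ is at least $2^n$.

**Proof:** The first statement is known. If the operation has arity $k+1$, every projection of the solution set is determined by its projections on at most $k$ variables [Baker and Pixley, 1975]. These small projections form the theory.

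For the second, take $n$ copies, called segments, of the indicator specification of arity 5. Let $t_i$ denote the solution of segment $i$. For all $p\ne q$ in $A$, identify the variable $(p,q,p,q,q)$ of segment $i$ with the variable $(p,q,p,q,p)$ of segment $i+1$.

For $z\in\{0,1\}^n$, let $\sigma_z$ be the partial assignment that states, for all $p,q\in A$ and all $i$,

$$t_1(p,q,p,q,p)=p,\qquad t_n(p,q,p,q,q)=q,$$

$$t_i(p,p,q,q,q)=t_i(p,p,q,q,p)=\begin{cases}p&\text{if }z_i=0,\\ q&\text{if }z_i=1.\end{cases}\tag{1}$$

All the $\sigma_z$ assign the same set $P$ of variables, and each variable of $P$ lies in only one segment. Let $d$ list the other variables segment by segment, followed by $P$. Its induced width is below $|A|^5$, so build-causal-2 gives a theory of size $O(n)$. The reverse ordering has $P$ as a prefix.

*No $\sigma_z$ extends to a solution.* Suppose one does. The $t_i$ are then idempotent. Where $z_i=1$, exchange the first pair of arguments of $t_i$ with the second pair. This preserves the links and the end conditions, so we may assume that (1) always has the value $p$. In the notation of F3,

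$$t_i(p,s,p,s,p)\ \overset{\alpha\wedge\beta}{\equiv}\ t_i(p,s,q,r,q)\ \overset{\gamma}{\equiv}\ t_i(p,s,q,r,r)\ \overset{\alpha\wedge\beta}{\equiv}\ t_i(p,s,p,s,s).$$

These steps lead from $p$ to $s$, so $\mathbf A$ is modular. (The calculation follows [Dent et al., 2012].) On a linear factor, (1) would make each $t_i$ independent of its fifth argument, and the links would give $p=q$ for all $p,q$. So $\mathbf A$ is also meet-semidistributive, by F1. A modular meet-semidistributive lattice is distributive, and F4 gives a near-unanimity polymorphism, a contradiction.

*No nogood of the projection on $P$ is matched by two of the $\sigma_z$.* Suppose $\sigma_z$ and $\sigma_{z'}$ match one, with $z_i\ne z_i'$. It then mentions none of the variables in (1) for segment $i$ and $p\neq q$. Let $t_i$ be projection number 5. Let $t_j$ be projection number $1+2z_j$ for $j<i$ and number $2+2z_j$ for $j>i$. This is a solution that matches the nogood, which is impossible. Hence $2^n$ nogoods are needed. □

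## 4. Specifications with No Good Ordering

The networks of Theorem 1 are expensive only when read in the wrong direction. We now look for networks that have no right direction.

**Definition 5 (Hard Languages):** $\Gamma$ is **hard to direct** if, for all large $n$, it has a satisfiable specification with $O(n)$ variables and constraints whose cost is $2^{\Omega(n)}$ along every ordering.

Since $W^*=O(n)$ for these specifications, no method can improve the worst-case exponent of build-causal-2 on such a language by more than a constant factor.

**Theorem 2:** Every language that does not have bounded width is hard to direct.

This covers, for example, graph three-coloring and linear equations over a finite field. The plan is to build a network with few solutions in which every small, locally consistent assignment extends to a solution. A random locally consistent assignment to a longer prefix will then be a dead-end, and only a long nogood can detect it.

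Our specifications consist of indicator specifications that share their diagonal variables. For $u:A\to A$, let $S^u$ be the relation on the other variables obtained by setting $c_a=u(a)$. We call $S=S^{\mathrm{id}}$ the **pinned** relation. The language may be unable to fix the diagonal, so we first show how to do without that.

**Lemma 1:** Suppose $S$ is nonempty and has cost at least $T$ along every ordering, and $|\Pi_P(S^u)|\le|\Pi_P(S)|$ for all $u$ and $P$. Then $|A|^{|A|}$ copies of the specification, sharing only the diagonal, have cost at least $T$ along every ordering.

**Proof:** Given an ordering, choose for each copy $j$ a prefix $P_j$ such that the projection $\pi_j$ of that copy of $S$ on its variables in $P_j$ has $N(\pi_j)\ge T$. Let $\pi_j^u$ be the same projection of $S^u$. Number the copies so that $P_1\subseteq P_2\subseteq\cdots$.

We choose $s_1,s_2,\ldots\in S$ in turn. Call $u$ *alive* at stage $j$ if the restriction of $s_i$ lies in $\pi_i^u$ for all $i<j$. If some live $u$ has $\pi_j^u\not\subseteq\pi_j$, the hypothesis on sizes gives $\pi_j\not\subseteq\pi_j^u$, and we choose $s_j$ to kill $u$. The identity never dies. So at some stage $j\le|A|^{|A|}$, every live $u$ has $\pi_j^u\subseteq\pi_j$.

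Fix the variables of $P_j$ outside copy $j$, using the identity on the diagonal, $s_i$ on copy $i<j$, and any member of $S$ on later copies. What remains of the projection on $P_j$ is exactly $\pi_j$. □

We also need a standard property of random hypergraphs. A **cycle** of length $\ell\ge2$ is a cyclic sequence of $\ell$ distinct tuples in which successive tuples are linked by $\ell$ distinct points.

**Lemma 2:** Fix $r\ge3$, a sufficiently large integer $C$, an integer $g$ and $0<\eta<1$. Put $\Delta=3rC$ and $\delta=(2^{r+3}r^2C)^{-1/\eta}$. Draw $Cn$ independent uniform $r$-tuples from $n$ points. For large $n$, with probability at least $1/3$, one can delete $e^{-\Omega(C)}n$ tuples so that:

* no tuple repeats a point, and no point is in more than $\Delta$ tuples;
* there is no cycle of length at most $g$;
* any $u\le\delta n$ tuples cover at least $(r-1-\eta)u$ points.

The constant in $\Omega(C)$ depends only on $r$.

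**Proof:** If $u$ tuples cover too few points, at least $(1+\eta)u$ of their entries repeat earlier entries. The expected number of such sets is at most

$$(eCn/u)^u\,2^{ru}\,(ru/n)^{(1+\eta)u}\le\big(eC2^rr^2(u/n)^\eta\big)^u,$$

and the sum over $u\le\delta n$ tends to zero. In expectation, $O(1)$ tuples repeat a point or lie on a short cycle. By the Chernoff bound, an expected $e^{-\Omega(C)}n$ tuples contain a point of excessive degree. Apply Markov's inequality and delete these tuples. □

For Lemmas 3–6, assume that $\mathbf A$ has a linear factor $h:B\to M$, and choose the subalgebra $B$ as small as possible among all linear factors. Then no proper subalgebra of $B$ maps onto $M$, and the subalgebras $B_x=h^{-1}(x)$ have no linear factor. The members of the algebra

$$E=\{(x_1,x_2,x_3)\in M^3: x_1+x_2+x_3=0\}$$

will be called **states**. The next lemma simulates this equation so that every nonconstant auxiliary variable reveals something about the state.

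**Lemma 3:** Identifying variables in an indicator specification yields a **gadget** with pinned relation $Q$ and three $B$-valued variables, its **ports**, such that the images under $h$ of the port triples are exactly the states. Call a variable **active** if it is not constant on $Q$. Then:

a). Each value of an active variable is incompatible with some state.

b). For each active variable and each state, some value that the variable takes in $Q$ is incompatible with that state.

c). Any two ports take all pairs of values in $B^2$.

**Proof:** Let $m=|E|$, and let $F\le\mathbf A^{A^m}$ consist of the idempotent $m$-ary polymorphisms. Choose ports $v_1,v_2,v_3\in B^m$ whose $j$-th entries map to the $j$-th state. Evaluating at the ports and applying $h$ gives a homomorphism $\phi$ from $F$ onto $E$. Let $Q$ be a minimal subalgebra of $F$ with $\phi(Q)=E$.

Choose $t_j\in Q$ in the $j$-th state, and put $t=(t_1,\ldots,t_m):A^m\to A^m$. The endomorphism $f\mapsto f\circ t$ sends $F$ into $Q$ and preserves $\phi$. By minimality it permutes $Q$, so some power $k\geq1$ of it fixes $Q$ pointwise. Thus $Q=\{f\in F:f=f\circ t^k\}$. Identifying each variable $v$ with $t^k(v)$ therefore gives the pinned relation $Q$.

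(a) Fixing an active variable gives a proper subalgebra of $Q$, which cannot map onto $E$.

(b) Let $Z_a$ be the set of states compatible with the value $a$. Suppose that a state $\sigma$ lies in $Z_a$ for every value $a$ that the variable takes.

If some operation $f$ acts on $M$ as $x-y+z$, then $Z_{f(a,a,a')}\supseteq Z_a\cup Z_{a'}$, because $f(\tau,\sigma,\sigma)=f(\sigma,\sigma,\tau)=\tau$. Repeating this gives a value compatible with all states, contrary to (a).

Otherwise all operations act on $M$ as projections. Take any state $\tau$ and a value $a'$ compatible with it. Choose $q_1,\ldots,q_m\in Q$, one in each state, where $q_1$ has state $\sigma$ and value $a'$. By minimality they generate $Q$. So for each value $a$, some $f(q_1,\ldots,q_m)$ has state $\sigma$ and value $a$. This $f$ must act on $M$ as the first projection. Replacing $q_1$ by an element with state $\tau$ and value $a'$ shows that $\tau\in Z_a$. Again this contradicts (a).

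(c) For $x\in M$, the values of one port that occur with a second port in $B_x$ form a subalgebra mapping onto $M$, hence all of $B$. So, for any fixed value of the first port, the values of the second form a subalgebra mapping onto $M$. This too is all of $B$. □

Let $\mathbb F_p$ be the prime field of $M$.

**Lemma 4:** For each $0<\kappa\le1$ there are $\Delta$, $0<\delta<1/2$ and $\varepsilon>0$ such that, for all large $n$, some system of at most $n$ equations $x_i+x_j+x_k=0$ in $n$ unknowns over $\mathbb F_p$ has these properties:

i). Each equation has three distinct unknowns, each unknown occurs at most $\Delta$ times, and there is no cycle of length at most 3.

ii). Any $u\le\delta n$ equations involve at least $1.9u$ unknowns.

iii). The solution space has dimension at most $\kappa\delta n/\Delta^3$.

iv). Any combination of more than $\delta n$ equations, with nonzero multipliers, has more than $\varepsilon n$ nonzero coefficients.

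**Proof:** Draw $Cn$ equations as in Lemma 2, with $r=g=3$ and $\eta=0.1$. A vector with $s$ entries different from its most frequent value satisfies a random equation with probability at most $1-s/n$. There are at most $p(epn/s)^s$ such vectors. For large $C$, a union bound shows that, with probability tending to 1, all solutions have $s<e^{-C/2}n$. Counting such vectors bounds the dimension by $e^{-\Omega(C)}n$, and the deletions of Lemma 2 preserve a bound of this form. Since $\delta/\Delta^3$ is only polynomially small in $C$, we can fix $C$ so that the dimension is at most half the bound in (iii).

Keep a linearly independent set of equations with the same span. Then delete each equation independently with probability $\beta=\kappa\delta/(4\Delta^3)$. With probability tending to 1, at most $2\beta n$ are deleted, which gives (iii).

There are at most $(ep/\varepsilon)^{\varepsilon n}$ linear forms with at most $\varepsilon n$ nonzero coefficients. Each has at most one expression in the independent equations. An expression using more than $\delta n$ equations survives the deletion with probability at most $e^{-\beta\delta n}$. For small $\varepsilon$, with probability tending to 1, none survives. □

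Place one gadget on each equation, with its ports on the three unknowns, and let $S$ be the pinned relation. An assignment to some gadgets **lies over** an $M$-valued solution $x$ of their equations if it belongs to $Q$ on each gadget and $h$ maps its ports to $x$.

We use a closure operation of a kind familiar in proof complexity [Alekhnovich and Razborov, 2001].

**Definition 6 (Closed Sets):** Let $V(U)$ be the set of unknowns of a set $U$ of equations. $U$ is **closed** if every other equation has at most one unknown in $V(U)$, and no two other equations that meet $V(U)$ share an unknown outside it.

Repeatedly adding the one or two equations that violate this condition produces the least closed superset, the **closure**. Each step adds at most 1.5 unknowns per equation. If we start with $k\le\delta n/5$ equations and add $j$, then (ii) gives $1.9(k+j)\le3k+1.5j$ at every step. So the closure has at most $4k$ equations.

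Call two equations adjacent if they share an unknown, and call a set **scattered** if its members are at mutual distance greater than 3. By (i), scattered sets are closed, and any $k$ equations include a scattered set of at least $k/(27\Delta^3)$.

**Lemma 5:** Let $U\subseteq W$ be sets of equations, with $U$ closed.

a). If $|W|\le\delta n$ or $|V(U)|\le\varepsilon n$, every $M$-valued solution of $U$ extends to $W$.

b). If $x$ is an $M$-valued solution of $W$, every assignment to the gadgets of $U$ that lies over $x$ extends to an assignment to the gadgets of $W$ that lies over $x$.

**Proof:** (a) It suffices to show that the equations of $W-U$ are independent on the unknowns outside $V(U)$. Suppose a dependence has support $Y$. Then $|Y|\le\delta n$, by hypothesis or by (iv).

Let $y_2$ equations of $Y$ have two outside unknowns, and let $y_3$ have three. Every outside unknown of $Y$ occurs at least twice in $Y$, so $|V(Y)|\le2y_2+1.5y_3$. By closedness, the $2y_2$ outside unknowns of the first kind of equation are distinct, and each occurs in an equation of the second kind. Hence $2y_2\le3y_3$ and $|V(Y)|\le1.8|Y|$, contradicting (ii).

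(b) Give each unassigned port $v$ the domain $B_{x_v}$. By Lemma 3(c), each remaining gadget imposes either a ternary constraint with full binary projections or a binary constraint with full unary projections. All these constraints are subalgebras. The binary ones have disjoint scopes, by closedness, and none lies inside a ternary scope, by (i).

On every triple of variables, add the constraint that imposes only the binary constraint within that triple, if there is one. The projection conditions of F2 now hold. Pull all constraints back, along coordinate projections, to the single domain $\prod_{y\in M}B_y$. This algebra has no linear factor, so F1 and F2 give a solution. □

**Lemma 6:** For a suitable $\kappa$, the relation $S$ is nonempty and has cost $2^{\Omega(n)}$ along every ordering.

**Proof:** Lemma 5(b), with $U$ empty and $x=0$, shows that $S$ is nonempty. Put $\mu=1/(|E||Q|)$ and $\kappa=\mu/(280\ln|M|)$.

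Give each active variable an **owner**, an equation whose gadget contains it. By (iii), at least $n/2$ unknowns occur, so there are at least $n/6$ owners. Given an ordering, take a prefix $P$ whose active variables have exactly $\lfloor\delta n/5\rfloor$ owners. Let $U$ be the closure of these owners, and let $J$ be a scattered set of at least $\delta n/(140\Delta^3)$ of them. Generate an assignment $\sigma$ to $P$ as follows.

1. Choose a uniform $M$-valued solution $x$ of $U$.
2. For each $e\in J$, independently choose a uniform element $q_e\in Q$ in the state given by $x$.
3. Extend these choices to the gadgets of $U$, over $x$, by Lemma 5(b).
4. Give the inactive variables their constant values and restrict to $P$.

By Lemma 5(a) and linearity, the states on any scattered subset of $U$ are independent and uniform. In particular, the $q_e$ are independent, and each takes every value in $Q$ with probability at least $\mu$.

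*The assignment $\sigma$ is almost always a dead-end.* Fix an $M$-valued solution $y$ of the whole system. Each $e\in J$ owns an active variable in $P$. By Lemma 3(b), its value is incompatible with the state of $y$ with probability at least $\mu$. Summing over $y$,

$$\Pr[\sigma\in\Pi_P(S)]\le|M|^{\kappa\delta n/\Delta^3}e^{-\mu|J|}\le e^{-\mu\delta n/(280\Delta^3)}.$$

*Each nogood of $\Pi_P(S)$ is rarely matched.* Take a nogood that matches some outcome, and let $I$ be the set of owners of its active variables. Suppose $|I|\le\varepsilon n/12$. The closure $U'\subseteq U$ of $I$ then has at most $\varepsilon n$ unknowns. By both parts of Lemma 5, the outcome on the gadgets of $U'$ extends to a member of $S$. That member matches the nogood, which is impossible.

So $I$ contains a scattered set of at least $\varepsilon n/(324\Delta^3)$ equations. By Lemma 3(a), the nogood excludes a state at each of them. It is therefore matched with probability at most

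$$(1-1/|E|)^{\varepsilon n/(324\Delta^3)}.$$

Covering all the dead-ends requires $2^{\Omega(n)}$ nogoods. □

**Proof of Theorem 2:** First let $\Gamma$ be a core. By F1 and F2, $\mathbf A$ has a linear factor, so Lemma 6 applies. If $S^u$ is nonempty, then $u$ is an automorphism and $S^u=u(S)$. Lemma 1 completes this case.

In general, take the specification built for the core and read it over $\Gamma$. By applying the retraction, a partial assignment with values in the core extends over $\Gamma$ exactly when it extends over the core. So the cost does not decrease. □

## 5. Two-Valued Languages

Horn clauses have bounded width and need a different construction. It is familiar that $k$ two-way choices can force $2^k$ clauses [Kautz and Selman, 1992]. We must make such a configuration appear along every ordering.

**Lemma 7:** For all large $n$, some satisfiable system of $O(n)$ constraints $z=x\wedge y$, on $O(n)$ Boolean variables and the constant 0, has cost $2^{\Omega(n)}$ along every ordering.

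**Proof:** Apply Lemma 2 with $r=4$ and $C$ large. Put $K=(4\Delta)^6$, $g=K+4$ and $\eta=1/(11K)$. By the Chernoff bound and a union bound over at most $8^n$ choices, we may also require the following after the deletions:

$$\text{if }|X|,|Y|,|L|\ge n/6,\text{ then at least }2n\text{ tuples lie in }X\times Y\times L\times L.\tag{2}$$

The points that occur in tuples are Boolean variables; by (2), there are more than $5n/6$ of them. On each tuple $(s,s',a,b)$ impose

$$s+a+b\le1+s'.\tag{3}$$

To express (3), introduce three new **gates** equal to $s\wedge a$, $s\wedge b$ and $a\wedge b$. Require $t=t\wedge s'$ for each of these gates $t$, and $0=t\wedge b$ for the first.

*Choosing the prefix.* For a prefix $P$, let $L$ be the set of points that belong to $P$ or are inputs of a gate in $P$. Take the first prefix with $|L|\ge n/2$. The set $H$ of remaining points has size at least $n/2-2$. The values on $P$ depend only on the values on $L$.

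For $v\in L\cap P$, put $X_v=\{v\}$. For $v\in L-P$, choose a gate in $P$ with input $v$ and **reserve** its tuple $f_v$. Let $X_v$ consist of the two inputs of this gate and the second entry of $f_v$. In either case, setting $X_v$ to 1 produces a value in $P$ that forces $v=1$.

Regard each unreserved tuple in $H\times H\times L\times L$ as an **arc** from its first entry to its second. Repeatedly remove points of $H$ with at most two arcs to remaining points. This stops before $\lceil n/6\rceil$ removals. Otherwise the removed and remaining points would violate (2), since at most $n$ tuples are reserved. Keep only the surviving points and the arcs between them. Each surviving point has at least three outgoing arcs.

*Finding an isolated path.* We claim there is a directed path of $k=\Omega(n)$ arcs $(s_{i-1},s_i,a_i,b_i)$, with $3k+1$ distinct points, such that no two of these points are joined by a chain of at most three tuples off the path. We adapt the depth-first search for induced paths of Draganić et al. [2022].

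Start at any surviving point. Let $T$ be the set of arcs traversed so far, and let $V(T)$ consist of their points and the starting point. At the current endpoint $s$, traverse a new arc $e$ if no point of $e-\{s\}$ belongs to $V(T)$ or is joined to it by at most three tuples other than $e$. If there is no such arc, retreat from $s$. Since short cycles are absent, the current path always has the required isolation, and the first step is possible.

Stop when $|T|=m=\lfloor\delta n/5\rfloor$ or the search is exhausted, and put $t=|T|$. Suppose the current path has fewer than $m/4$ arcs. We have then retreated from at least $3t/4$ points, so at least $t$ of their outgoing arcs were never traversed.

Each such arc, together with a shortest chain that blocks it relative to the final $T$, forms an **ear**. An ear has $j\le4$ tuples, none in $T$, and at most $3j-1$ points outside $V(T)$. It closes a cycle of length at most $t+4$, so $t>K$. Two ears that share a tuple begin with arcs at distance at most 6. We can therefore choose $y=\lceil t/K\rceil\ge2$ ears with no tuple in common. Together with $T$ they comprise $u\le5t\le\delta n$ tuples, covering at most

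$$3u+1-y\le3u-\frac{t}{2K}<(3-\eta)u$$

points. This contradicts Lemma 2 and proves the claim.

*Counting nogoods.* Call the $a_i,b_i$ **labels**. By isolation, the reserved tuples of the labels are pairwise disjoint, and each meets the path only in its own label. No other tuple has two points in the union of the path and these tuples.

To **activate** a label $v$ is to set $X_v$ to 1. Activate both labels of the first arc, both labels of the last arc, and one label of each other arc. Set all other points to 0 and evaluate $P$. None of these $2^{k-2}$ assignments to $P$ extends to a solution: (3) forces $s_1=\cdots=s_{k-1}=1$ and then fails on the last arc.

Suppose two of them, with different choices at arc $i$, match one nogood. In the first, deactivate the label of arc $i$. Every variable of $P$ that changes goes from 1 to 0 and is 0 in the second assignment, so the nogood does not mention it. Now set $s_1,\ldots,s_{i-1}$ and $s_k$ to 1, which changes nothing in $P$.

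Inequality (3) holds on the path and on the reserved tuples of its labels. It holds on every other tuple, which contains at most one 1. We have found a solution that matches the nogood, a contradiction. Hence the cost is at least $2^{k-2}$. □

**Theorem 3:** A two-valued language is hard to direct if and only if it has no near-unanimity polymorphism. If it has one, all its specifications have polynomial causal theories along all orderings.

**Proof:** The positive part is in Theorem 1. Suppose $\Gamma$ has no near-unanimity polymorphism. By Post's classification [Post, 1941; Böhler et al., 2005], since $\Gamma$ is finite, one of the following holds, up to exchanging 0 and 1:

1. All polymorphisms are affine, and $x+y+z$ is among them.
2. All polymorphisms depend on at most one argument.
3. All polymorphisms are conjunctions or constants, and $x\wedge y$ is among them.

In cases 1 and 2, $\mathbf A$ is itself a linear factor, and Lemma 6 supplies a pinned relation of exponential cost along every ordering.

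In case 3, take the indicator specification of arity 3 and identify every variable $(0,\cdot,\cdot)$ with $c_0$. The pinned relation on $x=(1,1,0)$, $y=(1,0,1)$, $z=(1,0,0)$ is $z=x\wedge y$; compare the weak bases of [Lagerkvist, 2014]. So Lemma 7 supplies such a pinned relation.

It remains to check the hypothesis on sizes in Lemma 1. In case 1, the nonempty relations $S^u$ are translates of one linear space. In cases 2 and 3, a nonempty $S^u$ is $u(S)$ if $u$ is a permutation, and a single tuple if $u$ is constant. □

**Example 1:** Theorem 3 fails with three values. Let $\Gamma$ consist of the three singleton relations and

$$R=\{(w,u,v)\in\{1,2\}\times\{0,1\}^2 : w=2\text{ or }u=v\}.$$

Impose $R(w_i,u_{i-1},u_i)$ for $i=1,\ldots,k$, with $u_0=0$ and $u_k=1$. The projection on the $w_i$ is $\{1,2\}^k$ minus one tuple, and it is not determined by its smaller projections. Hence $\Gamma$ has no near-unanimity polymorphism.

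Nevertheless, every specification over $\Gamma$ has a polynomial causal theory. Assume it is satisfiable. Call a variable a *switch* if it occurs only as the first argument of $R$. Any other variable in that position has a forced value. Since switches can always be set to 2, the projection on the non-switches is described by unary constraints and equalities. Add all implied constraints of these two kinds and place the switches last. The result is backtrack-free.

## 6. Conclusions

For theories written as tables or clauses, the asymmetry between prediction and diagnosis has an exact boundary among finite languages. With near-unanimity every ordering has polynomial cost, and without it reversing an ordering can turn a linear theory into an exponential one. Free choice of the ordering does not remove the exponential cost for any language without bounded width, or for any two-valued language without near-unanimity. For these languages, build-causal-2 has the best possible worst-case exponent, up to a constant factor. They include ternary parity equations and Horn clauses, although each such constraint, taken alone, is causal and symmetric in the sense of Dechter and Pearl.

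Two questions remain. The first is to separate, on larger domains, the languages of bounded width that behave like Horn clauses from those that behave like Example 1. The second concerns richer descriptions of the new constraints, to which our bounds do not extend: parity systems, for instance, have small causal theories once long equations may be written as equations.
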